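# Evolutionary games and quasispecies in finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sequences of length $L$ which encode mixed strategies of the hawk-dove game and evolve by mutation, selection and random sampling. We take $L\to\infty$ with $L^{-1}\log N\to\alpha>0$. Below a critical value of $\alpha$, where the infinite-population theory fails, we determine the stationary mean strategy, the time-averaged variance and the high-fitness tail exactly. We assume that mutation is not biased against the strategy favoured by selection. This covers unbiased binary sequences at every mutation rate and selection strength. The result extends to any smooth negative frequency dependence, and holds for any mutation bias when selection is constant. The proof rests on an H-theorem: the affine length of the population profile, corrected by boundary terms, cannot decrease.

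## 1. Introduction

Quasispecies theory [1] describes infinite populations, in which arbitrarily rare genotypes take part in evolution. Lässig, Tria and Peliti [2] extended it to fitnesses generated by a game. For the hawk-dove game they found a binomial quasispecies that stays broad as the mutation rate vanishes. They named the neglect of sampling fluctuations as the main limitation of their approach.

Sampling matters because future generations descend from the far tail of the distribution. For fixed landscapes, this effect has been treated heuristically by a cutoff [3] and by matching a deterministic wave to a stochastic edge [4]. Goyal et al. [5] argued in this way for a stable dynamic mutation-selection balance. There is also a field-theoretic expansion in $1/N$ [6].

Rigorous results cover the sharp peak landscape [7] and waves of beneficial mutations [8]. The closest one is due to Champagnat, Méléard, Mirrahimi and Tran [9]. They derive a Hamilton–Jacobi equation with an extinction boundary, on finite time intervals and for branching populations without competition.

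A game adds a further difficulty. The mean strategy sets the selection acting on the edge, and the edge moves the mean only after a delay. Strong negative feedback with a delay often produces oscillations. A stationary solution of the limiting equations therefore need not describe the stationary population.

Here we prove that it does, under the assumptions of the abstract, however strong the feedback is. The edge conditions in our solution are of the kind proposed in [4]. What we add is their derivation from the stochastic model and a Lyapunov functional that excludes oscillations.

## 2. Phenotypes, genotypes and sampling

Individual $i$ plays hawk with probability $x_i$, the fraction of its $L$ loci that carry a hawk allele. Each locus mutates from dove to hawk at rate $a=\nu q$, and back at rate $b=\nu(1-q)$. Here $0<q<1$, and $\nu=\mu c/(c-1)$ in the notation of [2]. Write
$$m_L=\frac1N\sum_i x_i,\qquad \sigma_L^2=\frac LN\sum_i(x_i-m_L)^2 .$$

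A copy of $i$ replaces $j$ at rate $R_{ij}/N$. The $R_{ij}$ may be any functions of the current strategies such that
$$0\le R_{ij}\le CL,\qquad R_{ij}-R_{ji}=L\,\theta(m_L)(x_i-x_j).$$
This Moran process is irreducible, and we always take it in its stationary state.

We assume that $\theta\in C^1[0,1]$ is nonincreasing and that $\theta(q)>0$. The hawk-dove game of [2], with Nash equilibrium $x^*\in(0,1)$, has
$$\theta(m)=\frac{\lambda}{2x^*}(x^*-m).$$
If $x^*<q$, we exchange the names of the strategies. For $x^*\ne q$, the condition $q\ge\frac12$ used below then reads $(q-\frac12)(x^*-q)\ge0$ in the original variables. It holds for the example $q=\frac14$, $x^*=0.2$ of [2].

## 3. The finite quasispecies

Subscripts on functions denote derivatives. Set
$$H(x,k)=a(1-x)(e^k-1)+bx(e^{-k}-1),\qquad \varphi(k)=-H_x,\qquad E=kH_k-H .$$
Note that $\varphi'\ge2\sqrt{ab}$ and $0<H_{kk}\le\varphi'$. The function $H(y,\cdot)$ has its minimum $-g(y)$ at a point $k_y$, where
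$$k_y=\tfrac12(\operatorname{logit}y-\operatorname{logit}q),\qquad g(y)=\Big(\sqrt{by}-\sqrt{a(1-y)}\Big)^2,\qquad g'(y)=\varphi(k_y).$$

The infinite-population mean $m_\infty$ of [2] is the unique zero in $(q,1)$ of
$$B(m)=\theta(m)m(1-m)-\nu(m-q).$$
Put $\theta_\infty=\theta(m_\infty)$ and $k_\infty=\operatorname{logit}m_\infty-\operatorname{logit}q$, so that $\theta_\infty=\varphi(k_\infty)$. Define $y_\infty$ by $k_{y_\infty}=k_\infty$. This is the mean ancestral strategy in the sense of [10]. Let
$$\alpha_c=\mathrm{KL}(y_\infty\|m_\infty),\qquad \mathrm{KL}(y\|m)=y\log\frac ym+(1-y)\log\frac{1-y}{1-m}.$$

For $y\ge q$ and $\vartheta>g'(y)$, define the profile
$$X_{y,\vartheta}(k)=y-\frac{H(y,k)+g(y)}{\vartheta-\varphi(k)}\qquad(0\le k\le k_y),$$
continued by the constant $y$ for $k>k_y$. On $[0,k_y]$ the quantity $H(X,k)+\vartheta X$ is constant, so
$$(\varphi-\vartheta)X'=H_k(X,k).\tag{1}$$
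The right side vanishes at $k_y$ and has positive derivative at each of its zeros. Hence it is negative before $k_y$, and $X$ is $C^1$ and nondecreasing.

The area above the profile is
$$\mathcal A(y,\vartheta)=\int_0^{k_y}(y-X)\,dk=2\sqrt{ab\,y(1-y)}\int_0^{k_y}\frac{\cosh(k_y-k)-1}{\vartheta-\varphi(k)}\,dk .$$
It decreases in $\vartheta$. It increases strictly in $y$, because $\partial_y(H+g)=\varphi(k_y)-\varphi(k)$. In the limit $\vartheta\downarrow g'(y)$, substitution gives $\operatorname{logit}X(k)=\operatorname{logit}y-k_y+k$. In particular $\theta_\infty(y_\infty-m_\infty)=g(y_\infty)$ and $\mathcal A(y_\infty,\theta_\infty)=\alpha_c$.

Our self-consistency equations for the mean $m$ and the edge $y$ are
$$\boxed{\ \theta(m)(y-m)=g(y),\qquad \mathcal A\big(y,\theta(m)\big)=\alpha\ }\tag{2}$$

Let $q<y<y_\infty$. By convexity of $g$, the first equation has a unique root $m_e(y)\in(q,m_\infty)$. Since $\theta(m_e)\ge\theta_\infty>g'(y)$, this root increases with $y$ and exceeds $y-g(y)/g'(y)$. Thus
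$$0<\operatorname{logit}y-\operatorname{logit}m_e(y)<k_y<k_\infty .\tag{3}$$
Along the curve $m=m_e(y)$, the area increases strictly from $0$ to $\alpha_c$. So for $0<\alpha<\alpha_c$, eqs. (2) have a unique solution $(y_\alpha,m_\alpha)$ in this range.

**Theorem.** *Let $L\to\infty$ and $L^{-1}\log N\to\alpha\in(0,\infty)$ in the stationary model of Section 2. The following limits hold in probability.*

*(i) Suppose that $\alpha<\alpha_c$, and that either $q\ge\frac12$ or $\theta$ is constant. Then $m_L\to m_\alpha$ and $\max_i x_i\to y_\alpha$. For all $k\ge0$ and $T>0$,*
$$\frac1L\log\sum_ie^{kLx_i}\to\alpha+\int_0^kX_{y_\alpha,\theta(m_\alpha)},\qquad \frac1T\int_0^T\sigma_L^2\,dt\to\sigma^2:=\frac{\nu(m_\alpha-q)}{\theta(m_\alpha)} .$$

*(ii) Suppose that $\alpha\ge\alpha_c$, with $q$ arbitrary. Then $m_L\to m_\infty$, and the time-averaged variance tends to $m_\infty(1-m_\infty)$.*

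The substance of the theorem is (i). There $\sigma^2<m_\alpha(1-m_\alpha)$, so the loci are no longer independent. Two regimes follow from (2), under the hypotheses of (i).

*Small populations.* As $\alpha\to0$ we have $k_y\to0$ and $\mathcal A\sim\nu q(1-q)k_y^3/(3\theta(q))$. Hence
$$m_\alpha-q\sim\big(24\,q^2(1-q)^2\,\theta(q)\,\alpha/\nu\big)^{1/3}.$$
For constant $\theta$ and $q=\frac12$ this is the cube-root law predicted in [5], with the same constant.

*Slow mutation.* In the hawk-dove game let $\mu/\lambda\to0$. The second equation in (2) keeps $\theta/\nu$ bounded, so $m_\alpha\to x^*$. If next $\alpha\to0$, then $\theta/\nu\to\infty$ and $y_\alpha\to x^*$. This gives
$$\sigma^2\sim\frac{\sinh k_{x^*}}{\sinh k_{x^*}-k_{x^*}}\;\alpha .$$
In this regime the variance of the number of hawk alleles is proportional to $\log N$, whereas in [2] it is $Lx^*(1-x^*)$.

The next three sections prove the theorem.

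## 4. Sampling noise and freezing

Define
$$Z(t,k)=\sum_ie^{kLx_i(t)},\quad \psi_L=L^{-1}\log Z,\quad \Lambda_L=H(\partial_k\psi_L,k)+\theta(m_L)(\partial_k\psi_L-m_L).$$
Since $H$ is affine in $x$, the generator maps $Z$ to $L\Lambda_LZ$. Therefore
$$M_k(t)=Z(t,k)\exp\Big(-L\int_0^t\Lambda_L\Big)$$
is a positive martingale. We call $D_L=-L^{-1}\log M_k$ the *loss*.

Without loss, the limit would obey the *free equation*
$$\psi_t=H(\psi_k,k)+\theta(\psi_k-m),\qquad\theta=\theta(m(t)).$$
For given $m(t)$ it is linear. Along its characteristics, a one-sided slope $x$ of $\psi$ and the *entropy* $s=\psi-kx$ evolve by
$$\dot k=\varphi(k)-\theta,\qquad \dot x=H_k(x,k),\qquad \dot s=\theta(x-m)-E(x,k).\tag{4}$$
As in the random energy model [11], the free equation fails only where the entropy vanishes.

**Lemma 1.** *Every sequence $L\to\infty$ has a subsequence along which $(\psi_L,m_L)$ can be coupled to converge almost surely, at all continuity times, to a pair $(\psi,m)$. This pair is defined for $t\in\mathbb R$, is right-continuous with left limits, and has a law invariant under integer time shifts. It has the following properties.*

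*(a) $\psi(t,\cdot)$ is convex with slopes in $[0,1]$. Moreover $\psi(t,0)=\alpha$, $m\in\partial\psi(t,0)$, $m\ge q$ and $\theta(m)\ge0$. Every subgradient has entropy $s\ge\max(0,\alpha-|k|)$.*

*(b) After any time $t_0$, $\psi$ is at most the free solution started from $\psi(t_0,\cdot)$. They agree along a characteristic as long as both of its one-sided free entropies stay positive.*

*(c) Let $\kappa(t)\in[\alpha,\infty]$ be the least $k>0$ at which some subgradient has zero entropy. Let $y(t)$ be the limiting slope at $+\infty$, so that $\psi=ky$ for $k\ge\kappa$. For all but countably many $t$ with $\kappa<\infty$,*
$$E(y,\kappa)\ge\theta\,(y-m).$$

*Proof.* Constants may depend on bounded ranges of $t$ and $k$. We first collect four estimates.

*The mean.* It has drift $-\nu(m_L-q)+\theta(m_L)\sigma_L^2$ and a martingale part of variance $O(L/N)$. The drift is at least $\nu(q-m_L)$ where $\theta\ge0$, and is bounded above by a negative constant where $\theta<0$. By stationarity, $m_L$ stays within $o(1)$ of $\{m\ge q:\theta(m)\ge0\}$. Also, $m_L+\nu t$ is nondecreasing up to $o(1)$.

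*The loss does not decrease.* The range of $\log M_k$ has length $O(L)$. Apply Doob's inequality at the first passage below each integer level. The probability that $D_L$ falls by $\delta$ between any two times is then $O(Le^{-\delta L})$.

*Positive entropy prevents loss.* We use $p$-th moments, as in [12]. For $1<p\le2$, the sum over jumps of rate times $|\Delta Z(k)|^p$ is at most $CL\,Z(pk)$. Conditionally on the past at $t_0$, the Burkholder–Davis–Gundy inequality gives, for a bounded stopping time $\tau$,
$$\mathbb E\sup_{[t_0,\tau]}\Big|\frac{M_k}{M_k(t_0)}-1\Big|^p\le CL\,e^{-Lf_L(t_0)}\;\mathbb E\int_{t_0}^\tau\frac{M_{pk}(t)}{M_{pk}(t_0)}\,e^{-L\int_{t_0}^t[p\Lambda_L(k)-\Lambda_L(pk)]}\,dt.\tag{5}$$
Here $f_L=p\psi_L(k)-\psi_L(pk)\ge0$. So if $f_L(t_0)\ge\delta$, the loss changes by at most $1/L$ during a time $c\delta$, except with exponentially small probability. This estimate and the previous one hold simultaneously for all $k$, up to $o(1)$, by a union bound over a grid of mesh $L^{-2}$.

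*A growing edge has few losses.* Stop when $p\Lambda_L(k)-\Lambda_L(pk)$ first falls below $\delta$. Then (5) is at most $C/\delta$, from any initial state. A variable of mean one and bounded $p$-th moment exceeds $\frac12$ with probability bounded below. By the strong Markov property, the number of successive halvings of $M_k$ before stopping has a geometric tail, uniformly in $L$. Until the stopping time, $D_L(\cdot,k)$ is thus within $o(1)$ of a step function with a tight number of steps.

Now apply Skorokhod's representation to the values of $\psi_L$ and $m_L$, the error terms and the step counts, all at rational parameters. The near-monotonicity in $t$ gives limits as stated, with convergence along every sequence of times tending to a continuity time.

Part (a) follows from convexity and $f_L\ge0$. Slopes converge almost everywhere, so the free equation holds with "$\le$" in distributions. Continuity in $k$ and right-continuity in $t$ give the inequality on every characteristic.

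Suppose the free entropies are positive on a compact piece of a characteristic. At each of its points the free solution satisfies $p\psi(k)-\psi(pk)\ge2\delta$ for some rational $p\in(1,2]$, with $\delta>0$ uniform by compactness. Wherever $\psi$ agrees with the free solution, it has the same margin. The third estimate, started at rational times just afterwards, extends the agreement by a fixed time. Iterating proves (b).

Finally, suppose (c) fails at a continuity time $t_0$. Then $[H(y,k)+\theta(y-m)]/k$ decreases strictly near $\kappa$. Choose rational $k>\kappa$, $p$ and $\delta$ such that $p\Lambda_L(k)-\Lambda_L(pk)\ge\delta$ near $t_0$ for all large $L$.

By the fourth estimate, any limit of $D_L(\cdot,k)$ is a step function near $t_0$. It is continuous at $t_0$, hence locally constant. The loss at $pk$ is nondecreasing. So $f=\lim f_L$ satisfies $f(t)\le f(t_0)-\delta(t_0-t)$ just before $t_0$. This contradicts $f(t_0)=0$ and $f\ge0$. ∎

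## 5. Quasispecies equation with a frozen edge

We first show that $\psi$ has no kinks. This excludes, for example, an isolated clone travelling ahead of the population.

**Lemma 2.** *The slope $x=\psi_k$ exists and is locally Lipschitz on $\mathbb R\times[0,\infty)$, and $m=x(\cdot,0)$.*

*Proof.* For points $(k_1,x_1)$ and $(k_2,x_2)$ on the graph of $\partial\psi(t,\cdot)$, with $k_1\le k_2$, put
$$J=x_2-x_1-(k_2-k_1)-\tfrac2\alpha\max(-k_1,0).$$
Let $d(t)\in[0,1]$ be the supremum of $J$. If $J\ge\varepsilon>0$, then $-\alpha/2<k_1\le\alpha/\varepsilon$ and $k_2<k_1+1$, and the first point has entropy at least $\alpha\varepsilon/2$. Here we used $s_1-s_2\ge k_1(x_2-x_1)$ for $k_1>0$.

So a positive supremum is attained. Graphs of subdifferentials converge when convex functions do, so $d$ is right-continuous with left limits.

By (b), a jump at time $t$ leaves $\psi$ unchanged on $(-\alpha,\kappa(t-)]$. By (a), all new slopes beyond that interval belong to $\partial\psi(t-,\kappa(t-))$. Capping $k_1,k_2$ at $\kappa(t-)$ shows that $d(t)\le d(t-)$.

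Now fix $t$ outside the exceptional set of (c), with $d(t)>0$. Take a maximizing pair at time $t+h$. Trace $k_1,k_2$ back to time $t$ and cap them at $\kappa(t)$, obtaining $\xi_1\le\xi_2$. Evolve $\xi_1$ with its left slope and $\xi_2$ with its right slope by (4). Call the results $(\tilde k_i,\tilde x_i,\tilde s_i)$. We claim that
$$x_1\ge\tilde x_1,\qquad x_2\le\tilde x_2+o(h).$$

As $h\to0$, the pairs accumulate at maximizing pairs for time $t$. Hence the entropies just to the left of $\xi_1$ are bounded below. By (b), $\tilde x_1$ is the true left slope at $\tilde k_1\le k_1$. This gives the first inequality.

If the free entropy of the second point stays positive, (b) gives the second inequality. Otherwise it vanishes at some time in $[t,t+h]$, which forces that point to tend to $(\kappa,y)$ as $h\to0$. Then (c) and (4) give $\tilde s_2\le o(h)$. By (a) and (b),
$$x_2\le\psi(t+h,\tilde k_2)/\tilde k_2\le\tilde x_2+\tilde s_2/\tilde k_2 .$$
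This proves the claim.

Along (4) we have $\dot J\le-2\sqrt{ab}\,J$, because $H_{kk}\le\varphi'$, $H_{kx}=-\varphi'$ and $\theta\ge0$. Therefore
$$d(t+h)\le e^{-2\sqrt{ab}\,h}d(t)+o(h).$$
Since $d$ has no upward jumps, Dini's criterion shows that $e^{2\sqrt{ab}\,t}d(t)$ is nonincreasing. Letting the initial time tend to $-\infty$ gives $d\equiv0$. Thus $x$ exists and is 1-Lipschitz in $k\ge0$.

Over a time $h$, characteristics with initial entropy at least $Ch$ are free. Consider the first one with initial entropy equal to $Ch$. All slopes to its right lie between its values of $x$ and $x+s/k$, and these differ by $O(h)$. So $x$ is locally Lipschitz in $t$ as well. ∎

Write $\ell=y-m$, and let $F=\{k\ge\kappa(t)\}$ be the closed *frozen set*. Define $r$ almost everywhere by
$$x_t+(\varphi-\theta)x_k=H_k(x,k)-r .\tag{6}$$
By (b), $r=0$ off $F$, and the loss rate $\int_0^kr$ is nonnegative.

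On $F$ we have $x=y$ and $\psi=kx$. So for almost every $t$, the derivative $x_t$ has a common value on $F$, which we denote by $\dot y$. On $F$,
$$r=H_k(y,k)-\dot y,\qquad\int_0^kr=H(y,k)+\theta\ell-k\dot y .\tag{7}$$
It follows that $r$ is nonnegative and nondecreasing in $k$. Setting $k=\kappa$ gives the edge equation
$$\kappa\dot y=H(y,\kappa)+\theta\ell .\tag{8}$$

The departure from independent loci is measured by
$$Q=x(1-x)-x_k .$$
We will use two elementary identities:
$$2x(1-x)\varphi'+(1-2x)H_k=H_{kk},\qquad H_k-(1-2x)H-2x(1-x)\varphi=-\nu(x-q).\tag{9}$$
Differentiating (6) and using the first identity gives, in distributions,
$$Q_t+\big((\varphi-\theta)Q\big)_k+\varphi'Q=r_k-(1-2x)r .\tag{10}$$
By (7), the right side is a locally bounded function plus a nonnegative measure. Both are carried by $F$.

Label the characteristics by $\xi$ and put $j=\partial k/\partial\xi$, so that $\dot j=\varphi'j$. The left side of (10) is then $j^{-2}\partial_t(j^2Q)$. Hence $j^2Q$ has locally bounded variation along almost every characteristic. It can decrease only through the bounded term, and there $Q=x(1-x)$.

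**Lemma 3.** *We have $Q\ge0$, $m\le m_\infty$ and $\mathrm{KL}(y\|m)\le\alpha$. There is a constant $K>k_\infty$ such that $y(t)\le y_\infty$ implies $\kappa(t)<K$. In that case*
$$\alpha=\int_0^K(y-x)\,dk .\tag{11}$$

*Proof.* The negative part of $j^2Q$ is nonincreasing along characteristics. It tends to zero as $t\to-\infty$, since $j\to0$ and $Q$ is bounded. So $Q\ge0$.

The flow is free near $k=0$, so $x_k\le x(1-x)$ gives $\dot m\le B(m)$. Since $B<0$ on $(m_\infty,1]$ and the solution exists for all negative times, $m\le m_\infty$.

The bound $Q\ge0$ also gives $k\ge\operatorname{logit}x-\operatorname{logit}m$. Hence $\alpha\ge\int_0^\infty kx_k\,dk\ge\mathrm{KL}(y\|m)$.

Choose $K_0>k_\infty$ such that $\varphi>\theta(q)$ and $E\ge\theta(q)+\varphi$ whenever $k\ge K_0$ and $x\le y_\infty$. Follow a characteristic backwards from a point with $K_0<k<\kappa$ and $x\le y_\infty$. By (4), $k$ and $x$ decrease, while $s$ increases at least as fast as $k$ decreases. Since $s\le\alpha$, we get $\kappa\le K_0+\alpha$. Take $K=K_0+\alpha+1$. Equation (11) says that $s(t,K)=0$. ∎

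In particular $\theta\ge\theta_\infty>0$ at all times.

**Lemma 4.** *Let $y_1\ge q$ and $\vartheta>g'(y_1)$. If $\theta\ge\vartheta$ and $y\ge y_1$ at all times, then $x\ge X_{y_1,\vartheta}$. If $\theta\le\vartheta$ and $y\le y_1$ at all times, then $x\le X_{y_1,\vartheta}$.*

*Proof.* Follow $e=X-x$ along a characteristic. In the first case, $e>0$ is possible only off $F$. There (1) and (6) give $\dot e\le-\varphi'e$. For $k\ge k_{y_1}$, use $H_k(y_1,k)\ge0$ in place of (1).

In the second case, $e<0$ requires $k<k_{y_1}$, and $r\ge0$ gives $\dot e\ge-\varphi'e$. In both cases a violation would grow without bound backwards in time. ∎

*Proof of (ii), and of (i) for constant $\theta$.* Let $y_-=\inf y$ and $y_+=\sup y$. Suppose $y_-<y_\infty$. Use Lemma 4 and (11) at times when $y$ approaches $y_-$. This gives
$$\alpha\le\mathcal A(y_-,\theta_\infty)<\alpha_c .$$
So $\alpha\ge\alpha_c$ forces $y_-\ge y_\infty$. Lemma 4 with $y_1\uparrow y_\infty$ then gives $m\ge m_\infty$, and hence $m\equiv m_\infty$.

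If $\alpha<\alpha_c$, Lemma 3 gives a deterministic $y_*$ with $y_+<y_*<y_\infty$. For constant $\theta$, the second half of Lemma 4 gives $\alpha\ge\mathcal A(y_+,\theta)$. Thus $y_-=y_+=y_\alpha$ and $x=X_{y_\alpha,\theta}$.

Once every subsequential limit is identified, $m_L$ and, in case (i), $\psi_L$ converge in probability, locally uniformly in time. The claim about the maximum follows from
$$\partial_k\psi_L(K)\le\max_i x_i\le\psi_L(K)/K .$$
Integrating the drift of $m_L$ over $[0,T]$ gives the variance. ∎

## 6. An H-theorem

It remains to identify the limit when $\alpha<\alpha_c$ and $q\ge\frac12$. Now $y=x(\cdot,K)$ is Lipschitz, and (11) gives $\ell\ge\alpha/K$. Put $w=\sqrt{y(1-y)}$ and
$$S=\int_0^K\big(\sqrt Q-w\big)\,dk+\arcsin\sqrt y .$$

The integral of $\sqrt Q$ is the centro-affine length of the plane curve $k\mapsto e^{-\psi}(1,e^k)$. Mutation and selection act on this curve by linear maps, which preserve that length. This is why the balance of $S$ can be expressed through $y$ and $m$ alone.

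Apply the chain rule for functions of bounded variation to $\sqrt{j^2Q+\varepsilon}$, and let $\varepsilon\to0$. Recall that $Q\le x(1-x)$, with equality wherever the bounded term of (10) acts, and that $x=y$ on $F$. We obtain
$$(\sqrt Q)_t+\big((\varphi-\theta)\sqrt Q\big)_k\ge\frac{r_k-(1-2y)r}{2w}.$$

Characteristics cross $k=0$ transversally, and $j^2Q$ is constant along them nearby. So $Q$ has a trace there, and (6) gives $\theta Q(t,0)=B-\dot m$. Near $k=K$ we have $Q=w^2$. Integrate over $[0,K]$, using (7) and the second identity in (9). In distributions,
$$\dot S\ge I(y,m)-\sqrt{\theta\,(B-\dot m)},\tag{12}$$
where
$$I=\frac{\theta\Sigma-\nu(y-q)}{2w},\qquad\Sigma=y+m-2ym .$$

We will bound the right side of (12) below by a total derivative. We work on
$$U=\{(y,m):\ q\le m\le m_\infty,\ \ 0<\operatorname{logit}y-\operatorname{logit}m<k_\infty\}.$$
By (3), $U$ contains the curve $m=m_e(y)$.

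The trajectory stays in a compact subset of $U$. Indeed,
$$\mathrm{KL}(y\|m)=\int_0^{\operatorname{logit}y-\operatorname{logit}m}k\,\hat x(1-\hat x)\,dk,\qquad \operatorname{logit}\hat x=\operatorname{logit}m+k.$$
The integrand decreases in $m$ for $m\ge\frac12$. So $m\le m_\infty$ and $\mathrm{KL}\le\alpha<\alpha_c$ keep the upper limit uniformly below $k_\infty$.

On $U$, let $k_0>0$ solve $E(y,k_0)=\theta(m)\ell$. It is the minimizer in
$$Y(y,m)=\min_{k>0}\frac{H(y,k)+\theta\ell}{k}.$$
By (8), $\dot y\ge Y$. The sign of $Y$ is that of $\theta\ell-g(y)$, which is that of $m_e(y)-m$. Define
$$n=\frac{\Sigma-\ell\coth(k_0/2)}2,\qquad P=\frac1{4\sinh^2(k_0/2)},\qquad\Gamma=\frac w{2n},\qquad\Psi=\frac{\ell k_0P}{2nw}.$$

**Lemma 5.** *On $U$ we have $n>0$ and $\Gamma_y+\Psi_m>0$.*

*Proof.* Write $2u=\operatorname{logit}y-\operatorname{logit}m$ and $2v=k_0$. Put $z=\ell/\Sigma=\tanh u$ and $\zeta=\tanh v$. Then $n>0$ means $u<v$, that is, $E(y,2u)<\theta\ell$. For $k=2u$,
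$$\frac{E(y,k)}\ell=\frac am\Big(\frac k{1-e^{-k}}-1\Big)+\frac b{1-m}\Big(1-\frac k{e^k-1}\Big).$$
The right side increases strictly in $k$ and is convex in $m$. At $k=k_\infty$ it equals $\theta_\infty$ for $m=m_\infty$, and $\nu k_\infty$ for $m=q$. Since $a\ge b$, we have $\nu k_\infty\le\varphi(k_\infty)=\theta_\infty$. So on $U$ it is less than $\theta_\infty\le\theta$. Hence $n>0$ and $0<z<\zeta$.

Next set
$$\gamma=\frac v{\sinh^2v},\qquad \Delta=\frac1\zeta-\gamma=\sum_{i\ge1}\frac{2\zeta^{2i-1}}{4i^2-1},\qquad \tau=\tanh(k_0-k_y),\qquad G=-\frac{\ell\theta'}\theta .$$
Then $\frac23\zeta\le\Delta<1$ and $G\ge0$. Also $\tau=H_k/H_{kk}$ at $(y,k_0)$. Differentiating $E(y,k_0)=\theta\ell$ gives
$$4v\ell P\,\partial_mk_0=-(1+G)(1-\tau\Delta),$$
$$4vw^2\ell P\,\partial_yk_0=m(1-y)(1-\tau\Delta)+\tfrac12\ell(1+\tau)(1-\Delta).$$
Differentiating $\Gamma$ and $\Psi$ gives
$$2wn^2(\Gamma_y+\Psi_m)=(\tfrac12-y)n+w^2\Big(m-\frac{1-\Delta}2\Big)-w^2\ell P\,\partial_yk_0-\Big[\Big(\frac{2v}\zeta-1\Big)n+\frac{\ell\gamma}2\Big]\ell P\,\partial_mk_0 .$$
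Substituting, we find
$$\frac{8wn^2}\Sigma(\Gamma_y+\Psi_m)=W+\frac{1-\tau\Delta}{2v}\Big[\Big(\frac{2v}\zeta-2\Big)\epsilon+G\Big(\Big(\frac{2v}\zeta-1\Big)\epsilon+\gamma z\Big)\Big],\tag{13}$$
where $\epsilon=1-z/\zeta\in(0,1)$ and
$$W=\Delta-z+\gamma z(2y-1)-\frac{(1-\Delta^2)\tau z}{2v}.$$
The last term of (13) is positive, since $v>\zeta$. The derivative $\theta'$ enters only there, and with the favourable sign. It remains to show $W\ge0$.

Since $m\ge\frac12$, we have $2y-1\ge z$. Since $m\ge q$, we have $k_y\ge u$. Concavity of $\tanh$ on $[0,\infty)$ then gives $\tau\le\tanh(2v-u)\le2\zeta-z$. Hence $\tau z\le\zeta^2(1-\epsilon^2)$. We also have the identity
$$\frac{(1-\Delta^2)\zeta^2}{2v}=(1-\zeta^2)\Delta-c_0,\qquad c_0=\frac{1-\zeta^2}{2v}\Big(1-\frac{v^2}{\sinh^2v}\Big)>0 .$$
With $\chi=1-\frac43\zeta^2$, these give
$$\begin{aligned}W&\ge\Delta\big[\epsilon^2+2\zeta^2\epsilon(1-\epsilon)\big]-\zeta\epsilon(1-\epsilon)+c_0(1-\epsilon^2)\\&\ge\tfrac23\zeta\epsilon^2-\zeta\chi\,\epsilon(1-\epsilon)+c_0(1-\epsilon^2).\end{aligned}$$
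If $\chi\le0$, we are done. Otherwise $\zeta<v<\sqrt3$. From $\sinh^2v\ge v^2(1+v^2/3)$ we get
$$c_0\ge\frac{(1-\zeta^2)v}{2(3+v^2)}\ge\frac{(1-\zeta^2)\zeta}{2(3+\zeta^2)}\ge\frac{\zeta\chi}6 .$$
Therefore $W\ge\frac16\zeta\chi(3\epsilon-1)^2\ge0$. ∎

*Proof of (i) for $q\ge\frac12$.* Comparing the coefficients of $\theta$ and of $\nu$, at fixed $k_0$, verifies
$$\theta n^2-2wIn+w^2B=\ell P\,\big(H(y,k_0)+\theta\ell\big).$$
Combine this with
$$\sqrt{\theta(B-\dot m)}\le\frac{\theta n}{2w}+\frac{(B-\dot m)w}{2n}.$$
For every $y_1$ with $(y_1,m)\in U$, we obtain
$$I(y_1,m)-\sqrt{\theta(B-\dot m)}\ \ge\ \Gamma(y_1,m)\,\dot m-(\Psi Y)(y_1,m).\tag{14}$$

Each section of $U$ at fixed $y$ is an interval containing $m_e(y)$. So there is a function $\Phi\in C^1(U)$ with $\Phi_m=-\Gamma$ everywhere and $\Phi_y=\Psi$ on the curve $m=m_e(y)$. By Lemma 5, $\Phi_y-\Psi$ decreases strictly in $m$. Hence
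$$\Phi_y-\Psi\ \text{ has the sign of }\ Y.\tag{15}$$

We only know $\dot y\ge Y$, so we pass to the monotone envelope
$$\tilde\Phi(y,m)=\min\{\Phi(y_1,m):\ y\le y_1\le y_*,\ (y_1,m)\in U\}.$$
By (15), $\Phi_y>0$ wherever $Y\ge0$. So only the point $y_1=y$ and points with $Y\le0$ can compete. By (3), these stay in a compact subset of $U$. Thus the minimum is attained, and $\tilde\Phi$ is bounded and Lipschitz along the trajectory.

Set
$$V=S+\tilde\Phi .$$
At almost every time, take a minimizer $y_1$. There are two cases.

* **$y_1=y$.** Then $\Phi_y\ge0$, and $\Phi$ touches $\tilde\Phi$ from above along the trajectory. So $\frac d{dt}\tilde\Phi=\Phi_y\dot y-\Gamma\dot m\ge\Phi_yY-\Gamma\dot m$. By (12) and (14),
$$\dot V\ge(\Phi_y-\Psi)Y.$$
By (15), this is positive unless $Y=0$.

* **$y_1>y$.** Then $\Phi_y(y_1,m)\le0$, so $Y(y_1,m)<0$. Since $g'<\theta$, we have $\theta\ell<g$ on all of $[y,y_1]$. The derivative $I_y$ has the sign of $\theta\ell-a(1-y)-by$, which is negative there. So $I(y,m)\ge I(y_1,m)$. Now $\Phi(y_1,m(\cdot))$ touches $\tilde\Phi$ from above, which gives $\frac d{dt}\tilde\Phi=-\Gamma(y_1,m)\dot m$. By (12) and (14),
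$$\dot V\ge-(\Psi Y)(y_1,m)>0 .$$

Thus, as a distribution, $\dot V$ dominates a nonnegative function that vanishes only where $Y(y,m)=0$. This is the H-theorem.

The sequence $\int_i^{i+1}V\,dt$, $i\in\mathbb Z$, is bounded, nondecreasing and stationary. It is therefore almost surely constant, and so $Y\equiv0$. Then $\dot y\ge0$, and the same argument shows that $y$ is constant. So is $m=m_e(y)$.

Both halves of Lemma 4 now apply and give $x=X_{y,\theta(m)}$. By (11), $\mathcal A(y,\theta(m))=\alpha$. Hence $(y,m)=(y_\alpha,m_\alpha)$. The convergence statements follow as at the end of Section 5. ∎

## 7. Discussion

The phase described by (2) is the relevant one for long sequences. In the example of [2], $\alpha_c\approx0.0059$ for slow mutation. With $L=10^4$ this corresponds to $N\approx e^{59}$, far above viral population sizes of about $10^{12}$ [6]. The theorem is asymptotic, however, and gives no finite-size error bounds.

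One case is left open: $\alpha<\alpha_c$, with $q<\frac12$ and nonconstant $\theta$. Lemmas 1–4 and the balance (12) remain valid there, and (2) still has a unique solution. But the term $\gamma z(2y-1)$ in $W$ can be negative, and we have not excluded oscillations.

The balance (12) is related in spirit to the fitness-flux theorem [13] and to Popov's criterion in control theory. It uses the fact that selection is a function of a single mean strategy. Asymmetric games and games with three or more strategies lack this property, and their finite quasispecies may behave differently.
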